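# The time to sort: single-update fictitious play in large anti-coordination games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $N$ players faces a symmetric $2\times2$ game with no symmetric pure equilibrium. In each period one player adds one observation to a private history. We determine the period of the last change of strategy, up to a factor $1+o(1)$ in probability. We assume that the learning map has a smooth large-population limit, that initial histories have size at most $N^{2/3}$, and that the two equilibrium margins are of comparable size. The last change then occurs after order $N^3\log N$ periods. The leading constant is explicit and has a phase transition when one margin is three times the other. We also find the exponent of the number of players who have yet to settle. If a margin is zero, play never settles.

## 1 Introduction

A learning process justifies an equilibrium only if players can reach it in the time they have. This is a particular concern for versions of fictitious play (Brown (1951), Robinson (1951)) in which the members of a large population rely on their own experience (Ellison (1997), Fudenberg and Takahashi (2011)). The source paper introduces such a model with one update per period. Its Proposition 4 states that, in games such as Hawk-Dove, the population splits into two groups of specified sizes, one for each strategy. It gives no rate.

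Duffy and Hopkins (2005) call this outcome *sorting* and establish it for learning in market entry games. Perepelitsa (2015) estimates a time scale for sorting in those games from a partial differential equation that approximates the process. For fictitious play with private histories, the mean-field model of Perepelitsa (2019) shows that population averages approach the mixed equilibrium. Panageas et al (2023) and Anagnostides et al (2026) prove very large lower bounds for deterministic fictitious play, in potential games built for that purpose. We know of no earlier result that gives even the order of the sorting time for fictitious play with private histories.

We find that time, including its constant. In equilibrium, an A player observes A with a probability that lies $\alpha$ below the indifference point $\mu$. For a B player the probability lies $\beta$ above $\mu$. Suppose that the learning map has a smooth limit, that initial histories have size at most $N^{2/3}$, and that $\alpha/\beta$ stays away from $0$ and $\infty$. Then the last change of strategy occurs in period

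$$(1+o(1))\,\frac{\mu(1-\mu)\,N\log N}{2\min\{\alpha,\ \beta,\ (\alpha+\beta)/4\}^2}.$$

Both margins are of order $1/N$, so this is of order $N^3\log N$. For uniform learning with $\mu=1/2$ and $N$ even, it is $(2+o(1))N^3\log N$. No quantitative version of the coexistence result can promise faster sorting. The delay is not caused by a single straggler: polynomially many players still change strategy on this time scale.

The proof ranks the players by their accumulated evidence and relabels them whenever the lower and upper groups cross. This is a discrete form of a device from the theory of rank-based diffusions, where each collision pushes two ranked particles apart (Banner et al (2005), Karatzas et al (2016)). We also use standard large-deviation counts of independent paths. The main difficulty is that drifts depend on a threshold and not on ranks. The players steer the population relative to this threshold, so one player might keep it next to himself for a long time. We rule this out.

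Section 2 sets up the model. Section 3 states the results, and Section 4 applies them to particular learning maps. Section 5 concludes. The main proofs are in the Appendix.

## 2 The model

The game has the payoffs in Table 1, with $\pi_{11}<\pi_{21}$ and $\pi_{22}<\pi_{12}$. Let $\mu\in(0,1)$ be the probability of A at which a player is indifferent. The game is fixed as $N$ grows.

| | A | B |
|---|---|---|
| A | $\pi_{11}$ | $\pi_{12}$ |
| B | $\pi_{21}$ | $\pi_{22}$ |

Table 1: Payoffs of the row player

**Beliefs and strategies:** Player $p$ has a history of $w_p\ge1$ observations, of which $w_{p,1}$ are A. He plays A if $w_{p,1}/w_p\le\mu$ and B otherwise. Let $n$ be the number of A players and $n_{-p}$ the number other than $p$. In each period a uniformly chosen player $p$ adds an observation, which is A with probability $f(n_{-p})$. The learning map $f=f_N$ is *majoritarian*: it is strictly increasing, with $f(0)=0$ and $f(N-1)=1$.

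**Definition.** A family $(f_N)$ of majoritarian maps is *regular* if there is a continuous function $g$ on $[0,1]$, positive on $(0,1)$, such that

$$\max_{1\le m<N}\big|N\big(f_N(m)-f_N(m-1)\big)-g(m/N)\big|\to0 .$$

Both examples in the source paper are regular. The *uniform map* $f(m)=m/(N-1)$ has $g=1$. The *random sampling map* records the majority among $r$ other players, for a fixed odd $r$. Its increment is the probability that a given player is sampled and pivotal, so

$$g(x)=r\binom{r-1}{(r-1)/2}\big(x(1-x)\big)^{(r-1)/2}.$$

**Margins:** Define $n^*$ by $f(n^*-1)\le\mu<f(n^*)$, and put

$$\alpha=\mu-f(n^*-1),\qquad \beta=f(n^*)-\mu,\qquad \delta=\alpha+\beta,\qquad \theta=\alpha/\delta .$$

For a regular family, $n^*/N$ converges to some $x^*\in(0,1)$, and $N\delta\to g(x^*)>0$.

**Definition.** The *sorting time* $T_N$ is the last period in which some player changes strategy. It is infinite if changes never stop.

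**Assumptions:** We let $N\to\infty$ along any sequence for which the following hold.

- (A1) The learning maps belong to a regular family.
- (A2) Every initial history has size at most $N^{2/3}$. Its content is arbitrary.
- (A3) $\vartheta\le\theta\le1-\vartheta$ for a fixed $\vartheta>0$.

## 3 The speed of sorting

### 3.1 The last change of strategy

**Proposition 1.** Under (A1)–(A3),

$$\frac{\min\{\alpha,\beta,\delta/4\}^2}{N\log N}\;T_N\ \longrightarrow\ \frac{\mu(1-\mu)}2\qquad\text{in probability.}$$

With probability tending to one, exactly $n^*$ players play A after period $T_N$.

*Proof.* See Appendix 6.5.

Here is an informal reading. After $m$ updates each, the unluckiest member of a group has accumulated misleading evidence of size about $\sqrt{2\mu(1-\mu)m\log N}$. The groups move apart by $\delta$ per update, so they overlap until $\delta m$ is twice this amount. This gives the term $\delta/4$. After that, A players keep reaching the threshold for as long as this square root grows faster than $\alpha$ per update. This gives the term $\alpha$, and symmetrically $\beta$.

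The interaction between players affects the answer. Independent random walks with drifts $-\alpha$ and $\beta$ would suggest the value $2\mu(1-\mu)N\log N/\min\{\alpha,\beta\}^2$. That value is correct only when $\theta\to1/2$. It is four times too large when $\theta\le1/4$.

### 3.2 The number of unsettled players

**Proposition 2.** Assume (A1)–(A3) and fix $a\in(0,1)$. Let $S_N(a)$ be the number of players who change strategy after period $8a\mu(1-\mu)\delta^{-2}N\log N$. Then

$$\frac{\log S_N(a)}{\log N}\to1-a\qquad\text{in probability.}$$

*Proof.* See Appendix 6.6.

For comparison, suppose that the updating player knew $n_{-p}$ and chose A exactly when $f(n_{-p})\le\mu$. Then $n$ would move monotonically to $n^*$, with a step in each period with probability bounded away from zero. Sorting would take $O(N)$ periods in expectation.

### 3.3 Ties

Some restriction on $\theta$ is unavoidable.

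**Proposition 3.** For any $N$ and any majoritarian map with $\alpha=0$, we have $T_N=\infty$ almost surely.

*Proof.* While the strategy profile is constant, each $w_{p,1}-\mu w_p$ is a nondegenerate random walk with bounded steps. It can stay on one side of zero forever, with positive probability, only if its drift points strictly to that side. Since $f(0)<\mu<f(N-1)$, a final profile must have $0<n<N$ and $f(n-1)<\mu<f(n)$. This is impossible when $\mu$ is a value of $f$. ∎

## 4 Population size and sample size

Under the uniform map, $\theta$ is the fractional part of $\mu(N-1)$. The sorting time therefore depends on the arithmetic of $N$.

**Corollary 1.** Assume (A2) and the uniform map.

(i) Let $\mu=1/2$. Then $T_N/(N^3\log N)\to2$ in probability along even $N$, while $T_N=\infty$ almost surely for odd $N$.

(ii) Let $\mu$ be irrational, and draw $N$ uniformly from $\{2,\dots,N_0\}$. As $N_0\to\infty$, the ratio $T_N/(N^3\log N)$ converges in law to $\mu(1-\mu)/(2\min\{u,1/4\}^2)$, where $u$ is uniform on $[0,1/2]$.

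*Proof.* In (i), $\theta=1/2$ for even $N$ and $\theta=0$ for odd $N$. In (ii), $\theta$ is equidistributed by Weyl's theorem. Apply Proposition 1 to the values of $N$ satisfying (A3), which have density $1-2\vartheta$, and let $\vartheta\to0$. ∎

The limit in (ii) has an atom of mass $1/2$ at $8\mu(1-\mu)$, and its mean is infinite.

**Corollary 2.** Assume (A2), $\mu=1/2$, and the random sampling map with fixed odd $r$. Let $g_r=r\binom{r-1}{(r-1)/2}2^{1-r}$. Along even $N$, $T_N/(N^3\log N)\to2/g_r^2$ in probability.

*Proof.* The identity $f(m)+f(N-1-m)=1$ gives $\theta=1/2$, and $N\delta\to g_r$. ∎

The total number of strategies inspected is $rT_N$. Its constant $2r/g_r^2$ increases from $2$ to $\pi$, by $g_{r+2}/g_r=(r+2)/(r+1)$ and Stirling's formula. Larger samples thus save periods but use more observations in total.

## 5 Conclusion

Under (A1)–(A3), each player makes order $N^2\log N$ updates before all roles are fixed. For a given total margin, its division between the groups is irrelevant to first order as long as each has at least a quarter. Beyond that point the smaller margin determines the time. Our results do not cover the near-tie regime in which $\theta$ tends to $0$ or $1$, or the fluctuations of $T_N$.

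## 6 Appendix

### 6.1 Details of the dynamics

Assume (A1)–(A3), and let $N$ be large. Put

$$L=\log N,\qquad H=100/\vartheta^2,\qquad \rho(t)=\sqrt{2tL},\qquad\gamma(t)=\min\{t/2,\rho(t)\}.$$

Note that $\rho(8L)=4L$ and that $\rho'\le1/4$ after time $8L$. Times lie in $[0,HL]$ unless stated otherwise.

The positive constants $c,C$ depend only on $\mu$, $\vartheta$ and the family of maps. "Whp" means with probability tending to one. Random $o(\cdot)$ terms are meant in probability, uniformly over times and indices.

**Continuous time.** Let $h=\delta/(\mu(1-\mu))$, which is of order $1/N$, and set $X_p=h(w_{p,1}-\mu w_p)$. Player $p$ plays A exactly when $X_p\le0$. By (A2), $|X_p(0)|\le CN^{-1/3}$.

Give the players independent Poisson clocks of rate $\nu=\mu(1-\mu)/\delta^2$. Each ring carries an independent uniform mark $\xi\in[0,1]$ and moves $X_p$ by $h(I[\xi\le f(n_{-p})]-\mu)$. The rings are the periods of the model. For $s$ bounded away from zero, time $sL$ corresponds to period $(1+o(1))sN\nu L$.

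The *drift* of a function of the state is the sum, over possible jumps, of the rate times the change. Its *variance rate* is the same sum with squared changes.

Let $d(m)=(f(m)-\mu)/\delta$, extended to $m=-1$ and $m=N$ by unit increments. Define $U$ and $V$, starting at zero, by

$$\dot U=-d(n-1),\qquad \dot V=d(n),\qquad\text{and put}\qquad D=\dot U+\dot V .$$

The drift of $X_p$ is $-\dot U$ for an A player and $\dot V$ for a B player. Hence

$$X_p(t)=\widetilde W_p(t)-U(t)+\int_0^tD\,I[p\text{ plays B}],\tag{1}$$

where $\widetilde W_p$ is a martingale starting at $X_p(0)$.

**Seats.** Put the $n^*$ players with the lowest $X_p$ in *A-seats* and the others in *B-seats*. Write $\mathcal A$ and $\mathcal B$ for the two sets of seats. The *height* $Y_i$ of a seat is its occupant's $X$ for an A-seat, and $-X$ for a B-seat. Thus $Y_i+Y_j\le0$ for seats on opposite sides.

If a jump violates this ordering, the player who jumped exchanges seats with the occupant of the highest opposite seat. This restores the ordering. It lowers the two heights by the *same* amount, at most $h$, which we call a *push*. Just after the exchange, $Y_i+Y_j\ge-h$. Drifts and variance rates are always computed before exchanges, and pushes are counted separately.

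A seat is *misplaced* if its occupant plays the strategy of the other side. A seat of positive height is misplaced, and a misplaced seat has nonnegative height. The numbers of misplaced seats on the two sides are $M_A=(n^*-n)^+$ and $M_B=(n-n^*)^+$. Let $M=M_A+M_B$.

Let $K_i(t)$ be the total push on seat $i$, and let $E_i(t)=\int_0^tD\,I[i\text{ misplaced}]$. Then

$$Y_i=W_i+E_i-K_i-U\quad(i\in\mathcal A),\qquad Y_j=W_j+E_j-K_j-V\quad(j\in\mathcal B),\tag{2}$$

where $W_i$ is a martingale starting at $Y_i(0)$. Just after an exchange between $i$ and $j$,

$$W_i+W_j+E_i+E_j\ \ge\ U+V+K_i+K_j-h.\tag{3}$$

**Drift bounds.** Define

$$\omega=\frac{1+M}N+\max_{0\le m\le N,\ |m-n^*|\le M}|d(m)-d(m-1)-1| .$$

By regularity, $\omega$ is bounded, and it tends to zero as $N\to\infty$ and $M/N\to0$. Since $d(n^*-1)=-\theta$ and $d(n^*)=1-\theta$, we have the following facts.

- (F1) If $M_A=0$, then $-CM_B\le\dot U\le\theta$. If $M_B=0$, then $\theta+\min\{M_A,2\}(1-\omega)^+\le\dot U\le C(1+M_A)$.
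- (F2) A misplaced seat has drift at most $-cM$. Any seat has drift at most $-\vartheta$ when no opposite seat is misplaced.
- (F3) $0<D\le C_0$ for a constant $C_0\ge1$, and $|D-1|\le\omega$. The variance rate of a seat with occupant $p$ is $1+(1-2\mu)(f(n_{-p})-\mu)/(\mu(1-\mu))$. It lies in $[c,C]$ and within $C\omega$ of $1$.

These facts, and all arguments about seats below, remain valid when $(\mathcal A,U,\theta)$ and $(\mathcal B,V,1-\theta)$ are interchanged.

We use Freedman's inequality (Freedman (1975); van de Geer (1995) in continuous time). If a martingale $Q$ starts at zero, has jumps of size at most $b$, and has predictable quadratic variation $\langle Q\rangle$, then

$$P\Big[\sup_{t\le HL}|Q_t|\ge x,\ \langle Q\rangle_{HL}\le y\Big]\le2\exp\Big(-\frac{x^2}{2(y+bx)}\Big).$$

For jumps $O(h)$, this has three consequences. One martingale with bounded variance rate is $o(L)$. Any $N^2$ such martingales are whp all bounded by $CL$. Any $N$ martingales whose quadratic variations are uniformly $o(L)$ are uniformly $o(L)$.

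### 6.2 Preliminary estimates

**Lemma 1.** We have $\mathbb E\int_0^{HL}\sum_i(Y_i^+)^2\,dt\le CL$. Whp all heights stay below $\sqrt L$.

*Proof.* Let $\Psi=\sum_i(Y_i^+)^3$. Then $\Psi(0)\le C$, and pushes do not increase $\Psi$. By Taylor's formula and (F2), its drift is at most

$$\sum_{i\text{ misplaced}}\big(-3cMY_i^2+CY_i\big)+CNh\ \le\ C'-c\sum_i(Y_i^+)^2 .$$

Here we used that there are $M$ summands and that $-2cMy^2+Cy\le C^2/(8cM)$. Integrating gives the first claim. Also, $\Psi+C'(HL-t)$ is a nonnegative supermartingale, so $P[\sup\Psi\ge L^{3/2}]\le C/\sqrt L$. ∎

In particular, whp both seats have height at least $-2\sqrt L$ just after any exchange.

Given $\eta>0$, call a seat *exceptional* once it has been misplaced for a total time $\eta L/C_0$, and *ordinary* until then. An ordinary seat has $E_i\le\eta L$.

**Lemma 2.** Whp $K_i\le CL$ for all seats. For each fixed $\eta$, the number of exceptional seats at time $HL$ is bounded in probability. Moreover,

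$$\int_0^{HL}\omega\,dt=o(L),\qquad U(t)+V(t)=t+o(L).\tag{4}$$

*Proof.* Whp $|W_i|\le CL$ for all $i$. Since $E_i\le CL$ and $U+V\ge0$, the bound on $K_i$ follows from (3).

Fix $\kappa\in(0,1)$ and let $\psi(y)=\sqrt{y^2+\kappa^2}$. For distinct seats $i,j$ on the same side, $Y_i-Y_j$ has bounded drift. Hence the drift of $\psi(Y_i-Y_j)$ is at least

$$-C+(c/\kappa)\,I[\,|Y_i-Y_j|\le\kappa\,].$$

Whp, for all pairs at once, its value, its martingale part and the total effect of pushes are bounded by $CL$. So every such pair spends time at most $C\kappa L$ within distance $\kappa$ of each other.

Let $\eta_1=\eta/(2C_0)$. An exceptional seat spends time at least $\eta_1L$ either above $\kappa$ or in $[0,\kappa]$. The number of seats of the first kind is bounded in probability by Lemma 1. If one side had $k_0=\lceil2H/\eta_1\rceil$ seats of the second kind, inclusion-exclusion would give

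$$HL\ge k_0\eta_1L-Ck_0^2\kappa L .$$

This is false for small $\kappa$, which proves the second claim.

It follows that $\int M\,dt\le\eta NL+o(NL)$ for every $\eta$. Thus $\int M\,dt=o(NL)$, which gives (4). ∎

**Lemma 3.** Let $(W_i)$ be the martingales of the A-seats, of the B-seats, or of the players.

(a) Uniformly for $\lambda\ge0$ in a bounded set,

$$\sum_i\exp\Big(\lambda\sup_{t'\le t}W_i(t')\Big)\le\exp\big(L+\lambda^2t/2+o(L)\big).$$

In particular, for fixed $s,x>0$, at most $N^{1-x^2/(2s)+o(1)}$ of the $W_i$ reach $xL$ by time $sL$.

(b) $|W_i(t')-W_i(t)|\le\rho(|t'-t|)+o(L)$.

(c) Let $\varphi$ be continuous and piecewise linear on $[0,s]$, with $\varphi(0)=0$ and $J=\frac12\int_0^s\varphi'^2<1$. For fixed $\eta>0$, at least $N^{1-J-o(1)}$ indices satisfy $|W_i(t)-L\varphi(t/L)|\le\eta L$ for all $t\le sL$.

*Proof.* Let $W_i^\circ$ be the sum of $h(I[\xi\le\mu]-\mu)$ over the rings of $i$, with the sign reversed for B-seats. Players are assigned to seats by a predictable bijection. The marked clocks of the seats are therefore independent Poisson processes, like those of the players. So the $W_i^\circ$ are independent compound Poisson processes, with

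$$\log\mathbb Ee^{\lambda W_i^\circ(t)}=(\lambda^2/2+O(h))\,t .$$

The martingale $W_i-W_i(0)-W_i^\circ$ has variance rate at most $C\omega$. By (4) it is uniformly $o(L)$, so it suffices to treat $W_i^\circ$.

For (a), apply Doob's $L^2$ inequality to $e^{\lambda W_i^\circ/2}$ and then Markov's inequality. Finite grids and monotonicity in $\lambda$ and $t$ give uniformity. Optimizing in $\lambda$ gives the count, and also the bound $\sup_{t'\le t}W_i^\circ(t')\le\rho(t)+o(L)$.

For (b), apply this last bound, with both signs, to the increments starting from each point of a grid of mesh $\zeta L$. Then let $\zeta\to0$.

For (c), tilt the law of one process by the normalized exponential of $\int\varphi'(t/L)\,dW_i^\circ$. Under the tilted law, the process has drift $\varphi'+O(h)$ and bounded variance rate. So whp it stays within $L^{2/3}$ of $L\varphi(t/L)$. On this event the density is $N^{J+o(1)}$, so its original probability is $N^{-J+o(1)}$. There are at least $cN$ independent trials, and Chebyshev's inequality completes the proof. ∎

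**Lemma 4.** $|U(t')-U(t)|\le C\sqrt{L|t'-t|}+o(L)$, and likewise for $V$.

*Proof.* Let $t<t'$. Recall that $\dot U\le1$ when $M_A=0$. If $M_A>0$ somewhere in $[t,t']$, let $t''$ be the supremum of such times. Some A-seat has $Y_i(t'')\ge-2h$. By (2) and Lemmas 1 and 3(b),

$$U(t'')-U(t)\le\rho(t''-t)+C(t''-t)+o(L).$$

This bounds the increments of $U$ from above, and the same argument applies to $V$. The lower bounds follow because $U+V$ is increasing. ∎

### 6.3 The balance of pushes

The two sides receive equal total pushes. The next lemma uses this to locate $U$ and $V$.

**Lemma 5.** $\min\{U(t),V(t)\}\ge\gamma(t)-o(L)$. Consequently, both $U(t)$ and $V(t)$ equal $t/2+o(L)$ on $[0,8L]$.

*Proof.* Fix $\lambda\in(0,1/2)$ and $s\le H$ with $\lambda^2s/2<1$. Put

$$P(t)=\max_{t'\le t}\big(\lambda t'-U(t')\big).$$

We show that $P(sL)=o(L)$.

Divide $[0,s]$ into intervals of a small length $\zeta$, and let $\sigma_0=3\zeta/(1-2\lambda)$. Fix a grid point $\sigma\ge\sigma_0$ and a number $\eta\le\zeta/4$. Call an A-seat a *test seat* if it is ordinary at time $HL$ and $|W_i(t)-\lambda t|\le\eta L$ on $[0,\sigma L]$. By Lemmas 2 and 3(c), there are at least $N^{1-\lambda^2\sigma/2-o(1)}$ test seats.

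Whp every test seat satisfies

$$|K_i(t)-P(t)|\le3\eta L\qquad(t\le\sigma L).\tag{5}$$

For the lower bound on $K_i$, use (2) and $Y_i\le\sqrt L$ at each earlier time. For the upper bound, use (2) and $Y_i\ge-2\sqrt L$ at the seat's last exchange, if there is one.

Suppose that $P$ increases by at least $7\eta L$ on $((\sigma-\zeta)L,\sigma L]$. By (5), each test seat is pushed by at least $\eta L$ in this interval. If an ordinary B-seat $j$ exchanges with a test seat at a time $t$ in the interval, then (3) and (4) give

$$W_j(t)\ge(1-\lambda)t-4\eta L\ge(\lambda\sigma+\zeta)L .$$

By Lemma 3(a), at most $N^{1-(\lambda\sigma+\zeta)^2/(2\sigma)+o(1)}$ ordinary B-seats do so. The number of exceptional B-seats is bounded in probability. Each B-seat receives a total push of at most $CL$. The partners of the test seats therefore receive less push than the test seats, by a positive power of $N$. This is impossible, because each exchange pushes both seats equally.

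Since $\eta$ is arbitrary, $P$ increases by $o(L)$ on each of these grid intervals. By Lemma 4,

$$P(sL)\le P(\sigma_0L)+o(L)\le C\sqrt{\sigma_0}\,L+o(L).$$

Letting $\zeta\to0$ gives $U(sL)\ge\lambda sL-o(L)$ for every $\lambda<\min\{1/2,\sqrt{2/s}\}$. Lemma 4 makes the resulting bound uniform in $s$. The bound for $V$ is symmetric, and the last assertion follows from (4). ∎

**Lemma 6.** For fixed $a\in(0,1)$, at least $N^{1-a-o(1)}$ players change strategy after time $8aL$.

*Proof.* Let $s=8a$, take $\zeta$ small, and let $\eta=\zeta/10$. Let $\varphi$ have slope $-1$ on $[0,\zeta]$, slope $1/2$ on $[\zeta,s]$, and slope $1$ on $[s,s+4\zeta]$. Then $J\le a+3\zeta$. By Lemma 3(c), at least $N^{1-a-3\zeta-o(1)}$ players have $\widetilde W_p$ within $\eta L$ of this path.

Apply (1), (4) and Lemma 5 to such a player. On $[0,\zeta L]$ we have $X_p\le-t/2+2\eta L$, so he plays A on $[4\eta L,\zeta L]$. On $[\zeta L,sL]$, up to and including any first switch to B, we have

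$$X_p\le-\tfrac32\zeta L+6\eta L<0 .$$

So he still plays A at time $sL$. At time $(s+4\zeta)L$ we have $X_p\ge\widetilde W_p-U\ge\zeta L/2-2\eta L>0$, so he plays B. Finally let $\zeta\to0$. ∎

### 6.4 Separation of the two groups

Lemma 5 could ignore a bounded number of exceptional seats. To find the last change of strategy we must control them too.

**Lemma 7.** For each $\varepsilon\in(0,1)$ there are a constant $\chi\in(0,\varepsilon)$ and a deterministic time $t_2\in[8L,(8+2\varepsilon)L]$ with the following property. Whp, either

$$\max_{j\in\mathcal B}Y_j(t_2)\le-\chi L\quad\text{and}\quad V(t_2)\ge\rho(t_2)+\chi L,$$

or the same holds with $(\mathcal A,U)$ in place of $(\mathcal B,V)$.

*Proof.* Let $t_1=(8+\varepsilon)L$. By symmetry we work on the event $V(t_1)\ge U(t_1)$. Then $V(t_1)\ge\rho(t_1)+\varepsilon L/4-o(L)$. By Lemma 4 we can fix $\zeta\le\varepsilon/3$ such that, with $t_2=t_1+3\zeta L$, whp

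$$V\ge\rho+\varepsilon L/5\qquad\text{on }[t_1,t_2].$$

Take $\eta=\zeta/100$. By (2) and Lemma 3(b), ordinary B-seats have height at most $-\varepsilon L/6$ on this interval. They are neither misplaced nor exchanged there, and so they remain ordinary.

Let $\mathcal X$ be the set of B-seats that are exceptional at time $t_1$. We may assume that it is nonempty. By Lemma 2, outside an event of arbitrarily small probability, at most a constant number $k$ of seats are exceptional at time $HL$. Then, on $[t_1,t_2]$, we have $M_B\le k$, and the A-seats receive a total push of at most $CkL$.

**I. Few A-seats are near the threshold for a positive fraction of the time.** We claim that there are constants $R_1,c_1>0$ such that

$$\sum_{i\in\mathcal A}\min\{e^{Y_i},1\}\le R_1\tag{6}$$

on a subset of $[t_1,t_1+2\zeta L]$ of measure at least $c_1L$.

For $t\ge8L$, let $\lambda=\sqrt{2L/t}\le1/2$. Lemma 3(a) gives

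$$\sum_{\mathcal A}e^{W_i}\le\Big(\sum_{\mathcal A}e^{\lambda W_i}\Big)^{1/\lambda}\le e^{\rho+o(L)},$$

and hence

$$\sum_{i\in\mathcal A\text{ ordinary}}e^{Y_i}\le e^{\rho-U+\eta L+o(L)}.\tag{7}$$

If $U\ge\rho+2\eta L$ throughout $[t_1+\zeta L,t_1+2\zeta L]$, then (6) holds there with $R_1=k+1$. Otherwise, choose $\tau$ in that interval with $U(\tau)<\rho(\tau)+2\eta L$.

Let $\psi(y)=e^y$ for $y\le1$ and $\psi(y)=ey$ for $y\ge1$. For a large constant $R$, put

$$\Phi=\sum_{\mathcal A}\psi(Y_i),\qquad\Lambda=U+\log(R+\Phi).$$

Lemma 5 gives $\Lambda(t_1)\ge\rho(t_1)-o(L)$. Lemma 1 and (7) give $\Lambda(\tau)\le\rho(\tau)+2\eta L+o(L)$. Therefore

$$\Lambda(\tau)-\Lambda(t_1)\le(\tau-t_1)/4+3\eta L.\tag{8}$$

On the other hand, every A-seat satisfies

$$\operatorname{drift}\psi(Y_i)+\dot U\psi(Y_i)\ge(\tfrac12-C\omega)\,\psi(Y_i).$$

For $Y_i\le1/2$ this follows from Taylor's formula and (F3). For $Y_i>1/2$ the seat is misplaced, so $\dot U\ge D$. Convexity and $\psi\ge\psi'$ then bound the left side below by $(\psi-\psi')(\dot U-D)+D\psi\ge D\psi$.

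The variance rate of $\Phi$ is at most $C\Phi$, and $\dot U\ge-Ck$. Using $\log(1+x)\ge x-x^2$ for small $x$, we obtain

$$\operatorname{drift}\Lambda\ \ge\ \frac12-C\omega-\frac CR-\frac{CkR}{R+\Phi}.$$

Pushes lower $\Lambda$ by at most $CkL/R$ in total, and its martingale part is $o(L)$. Comparing with (8), and taking $R$ large, gives

$$Ck\int_{t_1}^{\tau}\frac{R}{R+\Phi}\,dt\ge\frac{\zeta L}5 .$$

Hence, for a large constant $R_1$, we have $\Phi\le R_1$ for a time of order $L$. This proves (6).

By Lemma 1 and Markov's inequality, outside another event of arbitrarily small probability, the time during which some height exceeds a large constant is at most $c_1L/2$. So there is a constant $R_2$ such that

$$\sum_{\mathcal A}e^{Y_i}\le R_2\quad\text{and}\quad\max_{\mathcal X}Y_j\le R_2\tag{9}$$

on a subset of $[t_1,t_1+2\zeta L]$ of measure at least $c_1L/2$.

**II. The seats of $\mathcal X$ escape.** For a small constant $\kappa>0$, define

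$$F=2\log\Big(\kappa+\sum_{\mathcal A}e^{Y_i}\Big)+\frac1\kappa\log\sum_{\mathcal X}e^{\kappa Y_j},\qquad F_0=2\log\kappa .$$

Then $F\ge F_0+\max_{\mathcal X}Y_j$, and pushes do not increase $F$. Its jumps are at most $2h$. Its variance rate lies in $[c/k^2,C]$, where the lower bound comes from the highest seat of $\mathcal X$.

Let $p_i=e^{Y_i}/(\kappa+\sum_{\mathcal A}e^{Y_l})$ for $i\in\mathcal A$, and let $p_0=1-\sum_{\mathcal A}p_i$. A jump $x$ of A-seat $i$ changes the first logarithm by

$$p_ix+\tfrac12p_i(1-p_i)x^2+O(p_i|x|^3).$$

Suppose that $M_B=0$. Then the second term of $F$ has drift at most $\dot U-D+C\kappa$. Adding the two terms and using (F3),

$$\operatorname{drift}F\le-\dot U+(2\dot U-1)p_0+\sum_{i\text{ misplaced}}(2p_i-p_i^2)+C(\kappa+\omega).$$

If $M_A=0$, the sum is empty and the first two terms equal $-\theta(1-p_0)-(1-\theta)p_0\le-\vartheta$. If $M_A\ge1$, then $p_0\le\kappa/M_A$ and the sum is at most $\min\{M_A,2\}$. In that case (F1) bounds the drift by $-\theta+C(\kappa+\omega)$. Choosing $\kappa$ small, we conclude that

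$$\operatorname{drift}F\le-\vartheta/2+C\omega\qquad\text{when }M_B=0.$$

When $1\le M_B\le k$, the drift of $F$ is at most $Ck$. Also $F\ge F_0$, because the misplaced seats belong to $\mathcal X$.

Let $\Theta(x)=x$ for $x\le F_0-1$, and let $\Theta'(x)=e^{-\Gamma(x-F_0+1)}$ for larger $x$, where $\Gamma$ is a large constant. This function is increasing, concave and bounded above. Throughout $[t_1,t_2]$,

$$\operatorname{drift}\Theta(F)\le-\tfrac\vartheta2\,\Theta'(F)+C\omega .$$

When $M_B=0$, this follows from concavity. When $M_B\ge1$, Taylor's formula bounds the drift by $\Theta'(F)(Ck-c\Gamma/k^2)$, which suffices for large $\Gamma$.

The set $\mathcal X$ is known at time $t_1$, and the martingale part of $\Theta(F)$ has bounded variance rate. Therefore

$$\Theta(F(t))\le-\frac\vartheta2\int_{t_1}^t\Theta'(F)+o(L)\qquad(t_1\le t\le t_2).\tag{10}$$

By (9), the integral is at least a positive constant times $L$ by time $t_1+2\zeta L$. So $F<F_0-1$, and hence $\Theta'(F)=1$, on the last third of $[t_1,t_2]$. Applying (10) again gives $F(t_2)\le-\vartheta\zeta L/2+o(L)$.

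The lemma follows with $\chi=\vartheta\zeta/3$. This constant does not depend on $k$ or $R_2$, so the discarded probabilities can be sent to zero. ∎

**Lemma 8.** On $[8L,HL]$,

$$\max_{\mathcal A}Y_i\le\rho-U+o(L),\qquad\max_{\mathcal B}Y_j\le\rho-V+o(L).$$

*Proof.* Fix $\varepsilon$, and take $t_2$ and $\chi$ from Lemma 7. Now define exceptional seats using $\eta=\chi/10$. Let $Z_i=W_i+E_i-K_i$, and let $Z_A$ and $Z_B$ be its maxima over the two sides. The gap between the sides is

$$G=-\max_{\mathcal A}Y_i-\max_{\mathcal B}Y_j=U+V-Z_A-Z_B .$$

Let $\tau$ be the first time from $t_2$ on at which $G<\sqrt L$, capped at $HL$.

For fixed $l$, let $i$ be the $l$-th seat to become exceptional, with ties broken by index. Let $\sigma$ be the later of $t_2$ and the time at which this happens. The identity of $i$ is known at the stopping time $\sigma$, so $W_i$ changes by $o(L)$ after $\sigma$.

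To bound the growth of $E_i$, take the convex $C^1$ function $\psi$ that vanishes below $-\sqrt L$, has $\psi''=L^{-1/2}$ on $(-\sqrt L,0)$, and has slope $1$ above $0$. Before $\tau$, if $Y_i>-\sqrt L$, then every opposite seat has negative height. By (F2),

$$\operatorname{drift}\psi(Y_i)\le-\vartheta\,I[i\text{ misplaced}]+CL^{-1/2}.$$

We have $\psi\ge0$, pushes do not increase $\psi(Y_i)$, and whp $\psi(Y_i(\sigma))\le2\sqrt L$. So $E_i$ grows by $o(L)$ on $[\sigma,\tau]$, and $Z_i\le Z_i(\sigma)+o(L)$ there. By Lemma 2, this holds for all exceptional seats at once.

Up to the moment when it becomes exceptional, a seat has $Z_i\le\rho+\eta L+o(L)$. Hence whp, for $t_2\le t\le\tau$,

$$Z_A(t)\le\max\{Z_A(t_2),\rho(t)\}+2\eta L,\tag{11}$$

and likewise for $Z_B$.

By Lemmas 1 and 5, $\max\{Z_A(t_2),\rho(t_2)\}\le U(t_2)+o(L)$, and likewise for $Z_B$ and $V$. Lemma 7 improves one of these two bounds by $\chi L$. Since $\rho'\le1/4$, relations (4) and (11) give

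$$G(t)\ge(\chi-4\eta)L+(t-t_2)/2-o(L)\qquad(t_2\le t\le\tau).$$

Thus $\tau=HL$ whp, and (11) holds up to time $HL$.

On $[8L,t_2]$, Lemmas 1 and 5 and (4) give

$$Z_A\le U+o(L)\le t-\rho+o(L)\le\rho+2\varepsilon L+o(L).$$

Together with (11), this yields $Z_A\le\rho+3\varepsilon L$ on $[8L,HL]$ whp. The same holds for $Z_B$. Let $\varepsilon\to0$. ∎

### 6.5 Proof of Proposition 1

By symmetry assume $\theta\le1/2$, and put

$$t^*=\frac L{2\min\{\theta,1/4\}^2}\in[8L,\ 2L/\vartheta^2].$$

We show that the last change of strategy occurs at time $t^*+o(L)$, and that $M=0$ afterwards. Multiplying by $N\nu$ then gives the proposition.

**I. The path of $U$.** By Lemma 8, on $[8L,HL]$,

$$M_A>0\ \Rightarrow\ U\le\rho+o(L),\qquad M_B>0\ \Rightarrow\ V\le\rho+o(L).\tag{12}$$

Since $U(8L)=\rho(8L)+o(L)$, and $\dot U\le\theta$ when $M_A=0$, it follows that

$$U(t)\le\max_{8L\le t'\le t}\big(\rho(t')+\theta(t-t')\big)+o(L)\le t/2+o(L).\tag{13}$$

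So $V\ge t/2-o(L)$. By (12), for each fixed $\varepsilon>0$, whp $M_B=0$ on $[(8+\varepsilon)L,HL]$. On that interval $\dot U\ge\theta$.

We have $\rho'>\theta$ on $(8L,t^*)$ and $\rho'<\theta$ after $t^*$. Combining these observations with Lemma 5 and (13), and letting $\varepsilon\to0$, gives

$$U(t)=\begin{cases}\rho(t)+o(L),&8L\le t\le t^*,\\ \rho(t^*)+\theta(t-t^*)+o(L),&t^*\le t\le HL.\end{cases}\tag{14}$$

**II. The upper bound.** On $[8L,HL]$ we have $\rho''\le-c/L$. So (14) gives

$$U-\rho\ge c(t-t^*)^2/L-o(L)\qquad(t\ge t^*).$$

By (12), whp $M=0$ on $[t^*+\varepsilon L,HL]$. Every change of strategy changes $n$, so none occurs on this interval.

At time $HL$, we have $\rho<15L/\vartheta$, while $U$ and $V$ are at least $98L/\vartheta-o(L)$. By Lemma 8, whp every height is then at most $-80L/\vartheta$. Until some height next reaches zero, there are no exchanges, and each height has drift at most $-\vartheta$ and variance rate $1+o(1)$. So $\sum_ie^{\vartheta Y_i}$ is a supermartingale up to and including that jump. The probability that such a jump ever occurs is at most $N\cdot N^{-80}$. Hence whp $n=n^*$ at all times after $t^*+\varepsilon L$.

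**III. The lower bound.** By Lemma 6, whp some player changes strategy after time $(8-\varepsilon)L$. This suffices when $t^*<(8+\varepsilon)L$.

Otherwise $\theta<1/4$ and $\rho'(t^*)=\theta$. If $M$ vanished throughout $[t^*-\varepsilon L,t^*]$, then $U$ would increase by exactly $\theta\varepsilon L$ there. But (14) and $\rho''\le-c/L$ show that it increases by at least

$$\theta\varepsilon L+c\varepsilon^2L-o(L).$$

So whp $M>0$ at some time in this interval. Since $M$ is eventually zero, a change of strategy follows. As $\varepsilon$ is arbitrary, the proof is complete. ∎

### 6.6 Proof of Proposition 2

We count the players who change strategy after time $8aL$. The count is monotone in the starting time and the claimed exponent is continuous in $a$, so the result transfers to periods.

Lemma 6 is the lower bound. For the upper bound, recall from Appendix 6.5 that whp no change occurs after time $HL$.

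Associate with each counted player the seat he occupies at time $8aL$. He either changes strategy in that seat or first leaves it by an exchange. In both cases the seat has height at least $-2\sqrt L$ at some time $t\in[8aL,HL]$. If the seat is ordinary, then (2) and Lemma 5 give

$$W_i(t)\ge\gamma(t)-2\eta L .$$

On this time interval,

$$\frac{\gamma(t)^2}{2tL}=\min\Big\{\frac t{8L},1\Big\}\ge a .$$

Apply Lemma 3(a) on a grid of mesh at most $\eta L$. For small $\eta$, there are at most $N^{1-a+C\eta+o(1)}$ such ordinary seats. The number of exceptional seats is bounded in probability. Letting $\eta\to0$ completes the proof. ∎

## References

The source paper: manuscript on single-update fictitious play in a finite population, Sections 2 and 3.2. Its title and authors were not given in the copy consulted.

Anagnostides I, Panageas I, Patris N, Sandholm T (2026) (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248

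Banner AD, Fernholz R, Karatzas I (2005) Atlas models of equity markets. Annals of Applied Probability 15:2296–2330

Brown GW (1951) Iterative solution of games by fictitious play. In: Activity Analysis of Production and Allocation. Wiley, pp 374–376

Duffy J, Hopkins E (2005) Learning, information, and sorting in market entry games: theory and evidence. Games and Economic Behavior 51:31–62

Ellison G (1997) Learning from personal experience: one rational guy and the justification of myopia. Games and Economic Behavior 19:180–210

Freedman DA (1975) On tail probabilities for martingales. Annals of Probability 3:100–118

Fudenberg D, Takahashi S (2011) Heterogeneous beliefs and local information in stochastic fictitious play. Games and Economic Behavior 71:100–120

van de Geer S (1995) Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. Annals of Statistics 23:1779–1801

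Karatzas I, Pal S, Shkolnikov M (2016) Systems of Brownian particles with asymmetric collisions. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 52:323–354

Panageas I, Patris N, Skoulakis S, Cevher V (2023) Exponential lower bounds for fictitious play in potential games. arXiv:2310.02387

Perepelitsa M (2015) The time scales of the aggregate learning and sorting in market entry games with large number of players. arXiv:1507.05376

Perepelitsa M (2019) Learning by fictitious play in large populations. arXiv:1901.02907

Robinson J (1951) An iterative method of solving a game. Annals of Mathematics 54:296–301
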